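# One Linear Nominal Controller for Many Safety Filters: A Helly Theorem for Linear Systems and Affine Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks when the nominal controller of a control barrier function (CBF) safety filter can be fixed before the constraint is known. We consider a stabilizable linear system with $m$ independent inputs and a compact family of filters, one of which is installed in each run. Each filter uses linear class $\mathcal K$ functions and enforces one affine constraint that holds strictly at the origin. We prove that a single linear, possibly dynamic, state feedback makes the origin globally exponentially stable under every filter if and only if this is possible for every subfamily of at most $m^2$ filters. We also give an equivalent test on the nonnegative real axis and a design by linear programming. The number $m^2$ is optimal. For filters of relative degree one with a common weight, the optimal number for each plant is $(\operatorname{rank}[B\ \ AB]-m)^2$.**

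## I. Introduction

The safety limits of a vehicle or robot often depend on its mission or payload, while its stabilizing controller is designed once. CBF-based safety filters [2], [3] suit this division of work, since they can be attached to an existing controller. However, a filter can destroy the stability of the loop it protects [4], [5].

For linear systems and one affine constraint, Mestres, Mousavi, and Ames [1] trace this effect to the matrix that governs the active mode of the filter. A positive real eigenvalue of that matrix produces unbounded trajectories. A common quadratic Lyapunov function (CQLF) for the nominal and active modes makes the origin globally exponentially stable (GES), and a nominal gain with this property can be sought through linear matrix inequalities. Later work treats full relative degree [6], planar systems [7], and sufficient conditions for several constraints enforced together [8]. The stabilizing gains that satisfy given CBF inequalities everywhere, and so never trigger the filter, are characterized in [9]. When there are more constraints than inputs, such gains exist only if the constraints satisfy algebraic identities.

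The gain designed in [1] depends on the constraint, so the division of work is lost. Here we ask when it can be recovered: *given a family of alternative constraints, is there one linear nominal controller that gives GES whichever of them the filter enforces?* To our knowledge, this question has not been studied. It resembles simultaneous stabilization of linear plants, where conditions on the real axis are already insufficient for three plants [10], [11]. For safety filters, such conditions turn out to be exact.

We work with stabilizable plants, compact families of affine constraints that hold strictly at the origin, and linear nominal controllers that may be dynamic. We make four contributions. First, we identify an obstruction, called a *collective zero*, that can be present even when no single constraint has a zero. Second, we prove that it is the only obstruction, and that in its absence a controller can be found by linear programming. Third, we deduce a Helly-type theorem: it suffices to examine $m^2$ filters at a time. For relative degree one and a common weight, we find the optimal number for every plant. Finally, we give examples in which every solution is an unstable dynamic controller, or leaves an active mode that is not Hurwitz. No CQLF can certify the latter solutions.

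Several ingredients have a history. The special role of real eigenvalues under one-sided inputs goes back to Brammer [12]. The synthesis of a nonnegative impulse response for one scalar output is treated by Darbha [13]. Our passage from pointwise positivity to positive coefficients uses Pólya's theorem [14], in the manner of the local-to-global principle of Einsiedler, Mouat, and Tuncel [15].

## II. Background

Here we recall the filter of [1] and state the problem.

*Notation:* We write $[p]=\{1,\dots,p\}$, $e_i$ for the coordinate vectors, and $\operatorname{conv}$ for the convex hull. The interval $[0,\infty]$ carries its usual compact topology. The origin is GES if there are $\Gamma,\gamma>0$ such that all solutions satisfy $\|x(t)\|\le\Gamma e^{-\gamma t}\|x(0)\|$.

Consider the plant
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and $\operatorname{rank}B=m$.

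Filter $j$ is specified by a function $h_j(x)=c_j^\top x+d_j$ of relative degree $r_j$, slopes $\alpha_{j1},\dots,\alpha_{jr_j}>0$, and a weight $G_j\succ0$.

**Assumption 2.** The index $j$ ranges over a nonempty compact metric space $J$. The degree $r_j$ is locally constant, the other data are continuous in $j$, and $d_j>0$.

Both assumptions hold throughout. They allow finite families with mixed relative degrees, as well as continua of uncertain constraints or tunings.

Let $\phi_j(s)=\prod_i(s+\alpha_{ji})$ and define
$$a_j^\top=c_j^\top A^{r_j-1}B\ne0,\qquad \ell_j^\top=c_j^\top\phi_j(A),\qquad \delta_j=\phi_j(0)d_j,\qquad w_j=\frac{G_j^{-1}a_j}{a_j^\top G_j^{-1}a_j}.$$
Along solutions of (1) we have (cf. [1, Lemma 2])
$$\phi_j(\tfrac{d}{dt})\,h_j(x)=\ell_j^\top x+a_j^\top u+\delta_j. \tag{2}$$
Applied to exponential solutions, this gives
$$(sI-A)v=Bu\quad\Longrightarrow\quad \phi_j(s)\,c_j^\top v=\ell_j^\top v+a_j^\top u. \tag{3}$$
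The filter selects the input closest to $u_{\rm nom}$, in the $G_j$-norm, for which (2) is nonnegative.

A *nominal controller* is a linear time-invariant state feedback
$$\dot z=A_cz+B_cx,\qquad u_{\rm nom}=-K\bar x,\qquad \bar x=(x,z), \tag{4}$$
of any finite order, including zero. Let $A_0$ be the state matrix of (1) and (4) with $u=u_{\rm nom}$. Set $\bar B=[B;0]$, $E=[I\ \ 0]$, and $f_j^\top=\ell_j^\top E-a_j^\top K$. The filtered input is $u=u_{\rm nom}+w_j\mu$, and the closed loop is
$$\dot{\bar x}=A_0\bar x+\bar Bw_j\mu,\qquad \mu=\max\{0,-\eta_j(\bar x)\},\qquad \eta_j(\bar x)=f_j^\top\bar x+\delta_j. \tag{5}$$
This is the piecewise-affine system of [1] for the augmented plant. It is globally Lipschitz, and its active-mode matrix is $\tilde A_j=A_0-\bar Bw_jf_j^\top$.

We say that (4) *serves* the family if the origin of (5) is GES for each fixed $j\in J$, and then call the family *servable*. Since $\delta_j>0$, such a controller makes $A_0$ Hurwitz. The empty subfamily is servable by convention.

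**Problem 1.** Determine which families are servable, and construct a nominal controller for each one that is.

The analysis uses the transfer matrices from $u-u_{\rm nom}$ to $x$ and to $u$:
$$X(s)=E(sI-A_0)^{-1}\bar B,\qquad U(s)=I-K(sI-A_0)^{-1}\bar B.$$
They satisfy
$$(sI-A)X(s)=BU(s). \tag{6}$$
Let $H_j(s)=c_j^\top X(s)w_j$. By $a_j^\top w_j=1$, (3), and the matrix determinant lemma,
$$\begin{aligned}T_j(s)&:=1+f_j^\top(sI-A_0)^{-1}\bar Bw_j=\big(\ell_j^\top X(s)+a_j^\top U(s)\big)w_j\\&=\phi_j(s)H_j(s)=\frac{\det(sI-\tilde A_j)}{\det(sI-A_0)}.\end{aligned} \tag{7}$$
This is the factorization behind [1, Lemma 3].

## III. Collective Zeros

In this section we find an obstruction that does not depend on the controller. For real $\lambda$, let
$$\mathcal V_\lambda=\{v\in\mathbb R^n:(\lambda I-A)v\in\operatorname{Im}B\}.$$

**Definition 1.** A number $\lambda\ge0$ is a *collective zero* of the family if there are a nonempty finite set $J'\subset J$ and weights $\pi_j>0$ such that
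$$\sum_{j\in J'}\pi_j\,w_jc_j^\top v=0\qquad\text{for all }v\in\mathcal V_\lambda. \tag{8}$$

If $\lambda$ is not an eigenvalue of $A$, this says that the entire $m\times m$ matrix $\sum\pi_jw_jc_j^\top(\lambda I-A)^{-1}B$ vanishes.

Fix $K_*$ such that $A_*=A-BK_*$ is Hurwitz, and let $N(s)=(sI-A_*)^{-1}B$. Since $(sI-A)N=B(I-K_*N)$, (3) gives
$$Z_j(s):=\phi_j(s)\,w_jc_j^\top N(s)=w_j\big(a_j^\top+(\ell_j^\top-a_j^\top K_*)N(s)\big). \tag{9}$$
Thus $Z_j(\lambda)$ extends continuously to $J\times[0,\infty]$, with $\operatorname{tr}Z_j(\infty)=1$. The sets
$$\mathcal Z(\lambda)=\operatorname{conv}\{Z_j(\lambda):j\in J\}$$
are compact, and $0\notin\mathcal Z(\infty)$. For finite $\lambda\geq0$ we have $\mathcal V_\lambda=\operatorname{Im}N(\lambda)$ and $\phi_j(\lambda)>0$. Hence *$\lambda$ is a collective zero if and only if $0\in\mathcal Z(\lambda)$.*

The next result shows that a collective zero forces the divergence mechanism of [1, Proposition 8], or its marginal version, on some member of the family.

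**Proposition 1** *(Collective zeros prevent GES)*. A family with a collective zero $\lambda$ is not servable. If $\lambda>0$, then for every controller (4) with $A_0$ Hurwitz there is $j\in J$ such that (5) has an unbounded trajectory along which $h_j\equiv0$.

*Proof.* Let $A_0$ be Hurwitz. By (6), the columns of $X(\lambda)$ lie in $\mathcal V_\lambda$, so $\sum\pi_jw_jc_j^\top X(\lambda)=0$. Taking the trace gives $\sum\pi_jH_j(\lambda)=0$. Hence $T_j(\lambda)\le0$ for some $j$. Since $T_j(\infty)=1$, there is $\lambda'\ge\lambda$ with $H_j(\lambda')=0$.

Let $\nu\ge0$ be the order of vanishing of $H_j$ at $0$, and set
$$\mu_0(t)=-\frac{d_j\,t^\nu}{H_j^{(\nu)}(0)},\qquad \bar x_0(t)=-\sum_{i=0}^{\nu}A_0^{-i-1}\bar Bw_j\,\mu_0^{(i)}(t).$$
Then $\dot{\bar x}_0=A_0\bar x_0+\bar Bw_j\mu_0$, and
$$c_j^\top E\bar x_0=\sum_{i=0}^{\nu}\frac{H_j^{(i)}(0)}{i!}\,\mu_0^{(i)}=-d_j.$$
With $\bar v=(\lambda'I-A_0)^{-1}\bar Bw_j\ne0$ and $\kappa>0$, define
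$$\bar x(t)=\bar x_0(t)+\kappa e^{\lambda't}\bar v,\qquad \mu(t)=\mu_0(t)+\kappa e^{\lambda't}.$$
This pair solves the first equation in (5) and has $h_j\equiv0$. By (2), $\eta_j(\bar x)+\mu\equiv0$. It therefore solves all of (5) on any interval where $\mu\ge0$.

If $\lambda'>0$ and $\kappa$ is large, then $\mu\geq0$ on $[0,\infty)$ and the trajectory is unbounded. If $\lambda'=0$, fix any $\tau>0$. For large $\kappa$ we have $\mu\ge0$ on $[0,\tau]$, and $\|\bar x(\tau)\|/\|\bar x(0)\|\to1$ as $\kappa\to\infty$. Since $\tau$ is arbitrary, the origin is not GES. ∎

Carathéodory's theorem shows that $m^2+1$ filters suffice in (8). Passing to the largest collective zero saves one of them.

**Proposition 2** *(Small obstructing subfamilies)*. If the family has a collective zero, then it has a largest one, which is a collective zero of a subfamily of at most $m^2$ filters.

*Proof.* By uniform continuity of $Z_j(\lambda)$, the set $\{\lambda\in[0,\infty]:0\in\mathcal Z(\lambda)\}$ is closed. It omits $\infty$, so it has a finite maximum $\lambda^*$.

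For each $\lambda>\lambda^*$, separation gives a matrix $W_\lambda$ of unit norm with $\operatorname{tr}(Z_j(\lambda)W_\lambda)>0$ for all $j$. Let $W^*\neq0$ be a limit point as $\lambda\downarrow\lambda^*$. Then $\operatorname{tr}(Z_j(\lambda^*)W^*)\ge0$ for all $j$.

Write $0$ as a convex combination of matrices $Z_j(\lambda^*)$. Every matrix with positive weight must lie in the subspace $\{Z:\operatorname{tr}(ZW^*)=0\}$, of dimension $m^2-1$. Carathéodory's theorem in this subspace reduces the combination to at most $m^2$ terms. ∎

## IV. Stability of the Origin

### A. Global Exponential Stability

We now show that there is no other obstruction. We use a stability condition that exploits the sign of $\mu$ and does not require $\tilde A_j$ to be Hurwitz.

**Lemma 3** *(Nonnegative kernels)*. Suppose that $A_0$ is Hurwitz and that $g_j(t):=f_j^\top e^{A_0t}\bar Bw_j\ge0$ for all $t\ge0$ and $j\in J$. Then solutions of (5) satisfy
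$$0\le\mu(t)\le\max\{0,-\eta_j(e^{A_0t}\bar x(0))\}, \tag{10}$$
and the origin is GES with constants independent of $j$.

*Proof.* Variation of constants gives
$$\eta_j(\bar x(t))=\eta_j(e^{A_0t}\bar x(0))+\int_0^tg_j(t-\tau)\mu(\tau)\,d\tau.$$
The integral is nonnegative, which proves (10). Let $\|e^{A_0t}\|\le\Gamma e^{-\gamma t}$. Since $\delta_j>0$, (10) gives $\mu(t)\le\|f_j\|\Gamma e^{-\gamma t}\|\bar x(0)\|$. Therefore
$$\|\bar x(t)\|\le\Gamma\big(1+\Gamma\|f_j\|\,\|Bw_j\|\,t\big)e^{-\gamma t}\|\bar x(0)\|.$$
The product $\|f_j\|\|Bw_j\|$ is bounded on $J$, so the origin is uniformly GES with rate $\gamma/2$. ∎

By (10), the filter acts only at times when the unfiltered trajectory violates the CBF inequality, and $\mu$ never exceeds that violation. The kernels $g_j$ are affine in the closed-loop responses, which leads to a convex design.

**Lemma 4** *(Design by linear programming)*. Let $\varepsilon>0$ and $p\in\mathbb N$. Suppose that $X_i\in\mathbb R^{n\times m}$ and $U_i\in\mathbb R^{m\times m}$ satisfy
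$$X_1=B,\qquad X_{i+1}=(A+\varepsilon I)X_i+BU_i\quad(i\in[p]),\qquad X_{p+1}=0, \tag{11a}$$
$$(\ell_j^\top X_i+a_j^\top U_i)\,w_j\ge0\qquad(i\in[p],\ j\in J). \tag{11b}$$
Then a controller (4) of order $pm$ satisfies the hypotheses of Lemma 3.

*Proof.* Define
$$X(s)=\sum_{i=1}^p\frac{X_i}{(s+\varepsilon)^i},\qquad U(s)=I+\sum_{i=1}^p\frac{U_i}{(s+\varepsilon)^i}. \tag{12}$$
Comparing powers of $s+\varepsilon$ shows that (11a) is equivalent to (6). Hence $W:=U+K_*X$ satisfies $X=NW$.

We realize these responses by the standard Youla construction. Write $W(s)=I+C_\zeta(sI-A_\zeta)^{-1}B_\zeta$, where $A_\zeta$ has size $pm$ and sole eigenvalue $-\varepsilon$. With $B^+$ a left inverse of $B$, take
$$\zeta=z+B_\zeta B^+x,\qquad u_{\rm nom}=-K_*x+C_\zeta\zeta,\qquad \dot z=A_\zeta\zeta-B_\zeta B^+(Ax+Bu_{\rm nom}).$$
This controller has the form (4). With $\Delta u=u-u_{\rm nom}$, the loop becomes
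$$\dot x=A_*x+BC_\zeta\zeta+B\Delta u,\qquad \dot\zeta=A_\zeta\zeta+B_\zeta\Delta u.$$
Thus $A_0$ is Hurwitz, and the transfer matrices from $\Delta u$ to $x$ and $u$ are $NW=X$ and $W-K_*X=U$. By (7),
$$g_j(t)=e^{-\varepsilon t}\sum_{i=1}^p(\ell_j^\top X_i+a_j^\top U_i)\,w_j\,\frac{t^{i-1}}{(i-1)!}\ge0.\qquad∎$$

We can now solve Problem 1.

**Theorem 5** *(Helly theorem for safety filters)*. Under Assumptions 1 and 2, the following are equivalent:

1. The family is servable.
2. Every subfamily of at most $m^2$ filters is servable.
3. The family has no collective zero.
4. The linear conditions (11) are feasible for some $\varepsilon>0$ and $p\in\mathbb N$.

In that case the controller can be chosen so that (10) holds and the GES constants do not depend on $j$.

*Proof.* The implication 1⇒2 is immediate, and 2⇒3 follows from Propositions 1 and 2. Lemmas 3 and 4 give 4⇒1 and the last assertion. It remains to prove 3⇒4.

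*Step 1: positivity on the real axis.* For each $\lambda\in[0,\infty]$ we have $0\notin\mathcal Z(\lambda)$. Separation gives $W_\lambda$ with
$$\min_{j\in J}\operatorname{tr}(Z_j(\lambda)W_\lambda)>0,$$
and we take $W_\infty=I$. The same matrix works on a neighborhood of $\lambda$, which we choose bounded when $\lambda$ is finite.

Take a finite subcover and combine its matrices by a partition of unity. The result is a continuous matrix function on $[0,\infty]$ that equals $I$ at $\infty$. It satisfies the inequality everywhere, with a uniform margin by compactness.

Now approximate this function by Bernstein polynomials in $1/(1+\lambda)\in[0,1]$, which converge uniformly and preserve endpoint values. We obtain a matrix polynomial $W_0(s)$ in $1/(s+1)$, of some degree at most $k$, such that
$$W_0(\infty)=I,\qquad \operatorname{tr}(Z_j(\lambda)W_0(\lambda))>0\quad\text{on }J\times[0,\infty].$$

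*Step 2: positive coefficients.* Let
$$\chi(s)=(s+1)^k\det(sI-A_*),\qquad P_j(s)=\chi(s)\operatorname{tr}(Z_j(s)W_0(s)).$$
By (9), $P_j$ is a monic polynomial of degree $n+k$ whose coefficients are continuous in $j$. It is positive on $[0,\infty)$. By compactness of $J$, there is $\varepsilon>0$ such that all $P_j$ are positive on $[-\varepsilon,\infty)$.

Pólya's theorem [14, Section 2.24] states that if a real polynomial $P$ is positive on $[0,\infty)$, then all coefficients of $(1+y)^LP(y)$, up to its degree, are positive for large $L$. Let $J_L$ be the set of $j$ for which $(1+y)^LP_j(y-\varepsilon)$ has this property. These sets are open, increase with $L$, and cover $J$. Hence $J=J_L$ for some $L$.

*Step 3: the responses.* Put $p=n+k+L$ and
$$W(s)=\frac{\chi(s)(s+\varepsilon+1)^L}{(s+\varepsilon)^p}\,W_0(s),\qquad X=NW,\qquad U=W-K_*X.$$
Both $\chi W_0$ and $\chi NW_0$ are polynomial matrices, and $W(\infty)=I$. So $X$ and $U$ have the form (12). They satisfy (6), and hence (11a). With $y=s+\varepsilon$, (3) gives
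$$(\ell_j^\top X+a_j^\top U)w_j=\operatorname{tr}(Z_jW)=y^{-p}(1+y)^LP_j(y-\varepsilon).$$
The coefficient of $y^{-i}$ on the right is positive for every $i\in[p]$ and $j\in J$. This proves (11b). ∎

**Remark 1.** For a finite family, (11) is a finite linear program once $\varepsilon$ and $p$ are fixed. If the data are also rational, statement 3 is a first-order sentence over the reals, so servability is decidable. The theorem gives no bound on $p$, and the decay rate may be small. •

### B. The Exact Helly Number

We next show that $m^2$ cannot be lowered, and compute the right number for each plant. Call a family *first-order* if $r_j=1$ for all $j$ and all weights $G_j$ equal a common $G$. Then $w_j$ is a positive multiple of $G^{-1}B^\top c_j$. After rescaling the $\pi_j$, condition (8) becomes
$$\sum_{j\in J'}\pi_j\,(c_j^\top y)(c_j^\top v)=0\qquad\text{for all }y\in\operatorname{Im}B,\ v\in\mathcal V_\lambda. \tag{13}$$
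In particular, servability of a first-order family does not depend on $G$, the slopes, or the offsets. Define
$$\rho=\operatorname{rank}[B\ \ AB]-m,\qquad \mathcal S=\{v\in\operatorname{Im}B:Av\in\operatorname{Im}B\}.$$
Then $\dim\mathcal S=m-\rho$, and $\mathcal V_\lambda\cap\operatorname{Im}B=\mathcal S$ for every $\lambda$.

**Theorem 6** *(Exact Helly number)*. For every plant satisfying Assumption 1:

1. A first-order family is servable if and only if each subfamily of at most $\rho^2$ filters is servable. If $\rho=0$, every first-order family is servable.
2. If $\rho\ge1$, there is a first-order family of exactly $\rho^2$ filters that has the collective zero $\lambda=1$, although all its proper subfamilies are servable.

*Proof.* *Step 1: reduction to $\rho=m$.* Taking $y=v\in\mathcal S$ in (13) shows that
$$c_j\perp\mathcal S\qquad\text{for all }j\in J'. \tag{14}$$
If $\rho=0$, this contradicts $B^\top c_j\ne0$, so there are no collective zeros.

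Let $\rho\geq1$. Choose $F$ with $(A+BF)\mathcal S=\{0\}$, and let $\Pi:\mathbb R^n\to\mathbb R^n/\mathcal S$ be the quotient map. Define $A'$ by $A'\Pi=\Pi(A+BF)$, and let the columns of $B'$ be a basis of $\Pi\operatorname{Im}B$. The plant $(A',B')$ has $\rho$ inputs, and
$$\operatorname{rank}[B'\ \ A'B']=(m+\rho)-(m-\rho)=2\rho.$$
It is stabilizable, since a left eigenvector of $A'$ that annihilates $B'$ pulls back to a left eigenvector of $A$ that annihilates $B$. Because $\mathcal S\subset\operatorname{Im}B$, its subspaces $\mathcal V'_\lambda$ equal $\Pi\mathcal V_\lambda$.

Consequently, normals orthogonal to $\mathcal S$ correspond to normals for the quotient plant, and (13) holds for one plant exactly when it holds for the other. Part 1 follows from (14), Proposition 2 for the quotient, and Theorem 5. For part 2 we may now assume $\rho=m$.

*Step 2: an output of relative degree two.* We construct $C\in\mathbb R^{m\times n}$ such that
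$$CB=0,\qquad CAB=I,\qquad C:\mathcal V_\lambda\to\mathbb R^m\text{ is bijective for all }\lambda\ge0. \tag{15}$$
Since $[B\ \ AB]$ has full column rank, some $C_0$ has the first two properties. Let $R$ have full row rank and kernel $\operatorname{Im}[B\ \ AB]$; it is empty if $n=2m$. The square matrix $[R;C_0;C_0A]$ has trivial kernel, so we can write
$$RA=A_1R+B_1C_0+B_2C_0A.$$
Multiplying by $B$ gives $B_2=0$. The pair $(A_1,B_1)$ is stabilizable, again by pulling back left eigenvectors. Choose $F_1$ with $A_1+B_1F_1$ Hurwitz and set $C=C_0-F_1R$, which keeps the first two properties.

Suppose that $v\in\mathcal V_\lambda$ and $Cv=0$. Then $\lambda Rv=RAv=(A_1+B_1F_1)Rv$, so $Rv=0$. Hence $C_0v=0$ and $C_0Av=\lambda C_0v=0$, which gives $v=0$. Since $\dim\mathcal V_\lambda=m$, (15) follows.

*Step 3: the family.* The $m^2-1$ rank-one matrices
$$e_ie_k^\top\quad(i\ne k),\qquad (e_i+e_m)(e_i-e_m)^\top\quad(i<m) \tag{16}$$
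form a basis of the traceless matrices. Add the traceless matrix
$$(1,\dots,1,-1)^\top(1,\dots,1,m-1),$$
which is zero when $m=1$. Its coordinates in (16) are $m$ on $e_ie_m^\top$, $-2$ on $e_me_i^\top$, and $1$ on every other element. So these $m^2$ matrices satisfy exactly one linear relation up to scale, and that relation involves all of them.

Write them as $a_jb_j^\top$ with $a_j\ne0$ and $a_j^\top b_j=0$. Change the signs of some $b_j$ so that the relation reads $\sum_j\pi_j^*a_jb_j^\top=0$ with all $\pi_j^*>0$. Define
$$c_j^\top=a_j^\top CA+(b_j-a_j)^\top C.$$
Then $B^\top c_j=a_j$. For $v\in\mathcal V_\lambda$ we have $CAv=\lambda Cv$, and so $c_j^\top v=(b_j+(\lambda-1)a_j)^\top Cv$. By (15), condition (13) is equivalent to
$$\sum_{j\in J'}\pi_j\,a_j\big(b_j+(\lambda-1)a_j\big)^\top=0. \tag{17}$$
The trace of the left side is $(\lambda-1)\sum\pi_j\|a_j\|^2$, which forces $\lambda=1$. At $\lambda=1$, positive weights solving (17) exist exactly when $J'$ is the whole family. Theorem 5 completes the proof. ∎

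The same rank determines whether obstructions are exceptional or persist under perturbation.

**Proposition 7** *(Typical families)*. Consider first-order families with normals $(c_1,\dots,c_M)\in\mathbb R^{nM}$.

1. If $\rho<m$, almost every such family is servable, for every $M$.
2. If $\rho=m$ and $M<m^2$, almost every such family is servable.
3. If $\rho=m$ and $M\ge m^2$, the families with a positive collective zero contain a nonempty open set.

*Proof.* For part 1, $\mathcal S\ne\{0\}$. By (14), the family is servable whenever no $c_j$ lies in the proper subspace $\mathcal S^\perp$.

For part 2 we may assume $m\ge2$. We use the dimension theory of semialgebraic sets [16]. Let $\mathcal D\subset(\mathbb R^{2m})^M$ consist of the tuples $(a_j,b_j)$ for which the matrices $a_jb_j^\top$ are linearly dependent. We claim that $\mathcal D$ has codimension at least two.

Partition $\mathcal D$ by the first index $k$ for which $a_kb_k^\top$ lies in the span $\mathcal L$ of its predecessors. Then $\dim\mathcal L^\perp=m^2-k+1\ge2$, and
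$$a_k^\top Yb_k=0\qquad\text{for all }Y\in\mathcal L^\perp.$$
For fixed predecessors, these equations cut out a set of codimension at least one. Let $Y_1$ be the orthogonal projection of $I$ onto $\mathcal L^\perp$. If $\det Y_1\ne0$, the quadratic form $a^\top Y_1b$ has rank $2m\ge4$ and is irreducible. It is then coprime to $a^\top Y_2b$ for any $Y_2\in\mathcal L^\perp$ independent of $Y_1$, so the codimension is at least two.

Moreover, $\det Y_1$ is a rational function of the predecessors, and it equals $1$ when they are taken from (16). The predecessors with $\det Y_1=0$ thus have codimension at least one. In both cases the total codimension is at least two, as claimed.

For each $\lambda\ge0$, the map $c\mapsto(B^\top c,N(\lambda)^\top c)$ is onto $\mathbb R^{2m}$, because $\operatorname{Im}B\cap\mathcal V_\lambda=\{0\}$. The semialgebraic set of $(\lambda,c_1,\dots,c_M)$ mapped into $\mathcal D$ therefore has dimension at most $nM-1$. Its projection to $\mathbb R^{nM}$ has measure zero, and by (13) it contains every family with a collective zero.

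For part 3 it suffices to take $M=m^2$. With $C$ as in (15), consider the equation
$$\sum_j\pi_j\,B^\top c_j\,c_j^\top N(\lambda)\big(CN(\lambda)\big)^{-1}=0,$$
holding the last weight fixed. For the family in Theorem 6 this is (17), with solution $(\pi^*,1)$. The derivatives in the other $m^2-1$ weights form a basis of the traceless matrices, and the derivative in $\lambda$ has positive trace. By the implicit function theorem, a solution with $\lambda>0$ and positive weights exists for all nearby normals. ∎

## V. Examples

We give three examples, all verified analytically. They use $G=I$ and arbitrary positive slopes.

The first two concern the planar point mass $\ddot q=u$, for which $\mathcal V_\lambda=\{(q,\lambda q)\}$. A constraint $a^\top\dot q+\beta^\top q+1\geq0$ contributes the matrix $a(\lambda a+\beta)^\top$ to (13).

**Example 1** *(Any three, but not all four)*. Let
$$\begin{aligned}h_1&=\dot q_1-q_1+q_2+1,& h_3&=\dot q_1+\dot q_2-2q_2+1,\\ h_2&=\dot q_2-q_1-q_2+1,& h_4&=\dot q_1-\dot q_2-2q_1+1.\end{aligned}$$
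The traces of the four matrices are positive multiples of $\lambda-1$, so only $\lambda=1$ can be a collective zero. There the matrices are
$$\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad\begin{bmatrix}0&0\\-1&0\end{bmatrix},\quad\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\quad\begin{bmatrix}-1&-1\\1&1\end{bmatrix}.$$
Up to scale, their only linear relation has weights $(2,2,1,1)$. Any three of the filters can therefore share a nominal controller. Yet every stabilizing controller (4), of any order, has a safe unbounded trajectory under one of the four.

**Example 2** *(An unstable controller is necessary)*. Let
$$h_{1,2}=\dot q_1\pm q_1+q_2+1,\qquad h_{3,4}=\dot q_2+q_1\pm q_2+1.$$
For every $\lambda$, the off-diagonal entries of each of the four matrices sum to $1$. There is no collective zero, so the family is servable.

Take any controller that serves it, and let $Y(s)=U(s)/s^2$ be the position block of $X(s)$. The proof of Proposition 1 shows that $H_j(0)>0$ for all $j$. For the entries of $Y(0)$, this means $Y_{21}>|Y_{11}|$ and $Y_{12}>|Y_{22}|$. Hence $\det Y(0)<0$. On the other hand,
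$$\det Y(s)=\frac{\det(sI-A_0-\bar BK)}{s^4\det(sI-A_0)}=\frac{\det(sI-A_c)}{\det(sI-A_0)}.$$
Thus $\det(-A_c)<0$, so the controller is dynamic and has an odd number of positive real eigenvalues. In particular, the test in Theorem 5 is not sufficient for static gains or for stable controllers.

**Example 3** *(A non-Hurwitz active mode is necessary)*. Consider the stable plant
$$\begin{aligned}\dot x_1&=-x_1+u_1,&\dot x_2&=-x_2+x_3+u_1,&\dot x_3&=-x_3+u_2,\\ \dot x_4&=-x_4+x_1,&\dot x_5&=-x_5+x_4,&\dot x_6&=-x_6+x_2.\end{aligned}$$
For $\theta\in(0,1)$, let $h_1=x_1+1$, $h_2=x_2+1$, and
$$h_3=x_1+x_2+2(1+\theta)(x_5-x_4)-2x_6+1.$$
Here $w_1=w_2=2w_3=e_1$. The coordinates $x_1,x_2$ are free on $\mathcal V_\lambda$, and on that subspace $c_3^\top x=\psi_1(\lambda)x_1+\psi_2(\lambda)x_2$, where
$$\psi_1(s)=\frac{s^2-2\theta s+1}{(s+1)^2},\qquad \psi_2(s)=\frac{s-1}{s+1}.$$
Since $\psi_1(\lambda)>0$, taking $x_1=1$ and $x_2>0$ small makes all three $c_j^\top x$ positive. So (8) cannot hold, and the family is servable for every $\theta\in(0,1)$.

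We claim that for $\theta$ close to $1$, no controller makes $A_0,\tilde A_1,\tilde A_2,\tilde A_3$ all Hurwitz. For such a controller, (7) shows that the $H_j$ are analytic and zero-free on $\operatorname{Re}s>0$. They also satisfy $2H_3=\psi_1H_1+\psi_2H_2$. In this half-plane,
$$\Phi_\theta=\frac{\psi_1H_1}{2H_3}$$
is analytic and has exactly two zeros, $\theta\pm i\sqrt{1-\theta^2}$. The function $\Phi_\theta-1$ has exactly one zero, at $s=1$. All these zeros are simple.

Suppose that such controllers exist along a sequence $\theta\to1$. The functions $\Phi_\theta$ eventually omit $0$ and $1$ on $1/4<|s-1|<3/4$. By Montel's theorem, a subsequence either tends uniformly to $\infty$ or is uniformly bounded on $|s-1|=1/2$.

In the first case, Rouché's theorem gives $\Phi_\theta$ and $\Phi_\theta-1$ equally many zeros inside the circle, which is false. In the second, Cauchy's estimate bounds $\Phi_\theta'$ uniformly near $1$. This is impossible, because $\Phi_\theta(1)=1$ and the zeros of $\Phi_\theta$ tend to $1$. The claim follows.

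The function-theoretic obstruction used here is known. It arises in Blondel's Belgian chocolate problem [11], which concerns the plant $\psi_2/\psi_1$, and is a case of Gol'dberg's theorem [17]. For $\theta$ near $1$ it rules out every CQLF design, even with a dynamic controller and a separate Lyapunov function for each filter. Theorem 5 still provides a controller that gives GES under all three filters.

## VI. Conclusions

For stabilizable linear plants and compact families of affine CBF filters with a strictly safe origin, we have determined when one linear, possibly dynamic, nominal controller gives GES under each filter. Collective zeros are the only obstruction, and it suffices to examine $m^2$ filters at a time. For first-order families the exact number is $(\operatorname{rank}[B\ \ AB]-m)^2$. The results concern one fixed constraint in each run. They do not cover constraints that are enforced together or exchanged during a run, nor nonlinear nominal controllers. Those cases, and bounds on the controller order, are left for future work.
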